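# ALTA: Competing with the Best Node Weights in Hindsight under Oblivious Attacks in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning a server combines the updates of $n$ nodes, some of which may be malicious. Detecting nodes and averaging the rest amounts to choosing weights for the nodes. We show that the server can compete with the best weights in hindsight, those chosen by an oracle that knows the true gradient. Our method, ALTA, treats the messages as the vertices of a simplex and looks for a point close to most of its altitudes.

Suppose the benign messages are independent, with second moment at most $\sigma^2$ about the true gradient in every direction. Suppose also that the malicious nodes form at most a fixed fraction below one half and send arbitrary messages without seeing the benign ones. Then, in a single epoch and in polynomial time, the expected squared error of ALTA exceeds that of the best affine combination of the messages by $O(\sigma^2\log n)$, in any dimension. No trusted data or knowledge of $\sigma$ is needed.

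With time exponential in $n$, we obtain the same bound for a short list of candidates when only a fixed fraction of the nodes is benign. We also remove the logarithm for weights in $[0,2/n]$ under a benign majority. An excess of order $\sigma^2$ is unavoidable when $n$ is large and a constant fraction of nodes is malicious. One attacker who sees the benign messages forces an excess linear in the dimension.

## 1 Introduction

Federated learning (FL) trains a model on data that stay with the participating nodes. In each epoch every node sends a gradient, and a server combines these messages into an estimate of the true gradient $\mu$. The dimension $p$ is usually far larger than the number of nodes $n$. Byzantine nodes may send anything.

Defenses either detect the malicious nodes or aggregate robustly. Krum (Blanchard et al., 2017) selects a message with close neighbours. MANDERA (Zhu et al., 2021) clusters the nodes by two moments of their coordinate-wise ranks. Its analysis makes high dimension a resource: with $n$ fixed, and with $p$ and the local sample sizes tending to infinity, it recovers the average of the benign messages. That analysis covers three specific attacks and assumes independent rank columns.

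Robust mean estimation covers arbitrary attacks. For benign covariance $\Sigma$ and malicious fraction $\varepsilon$, it achieves squared error $C(\operatorname{tr}\Sigma/n+\varepsilon\|\Sigma\|)$ (Lugosi & Mendelson, 2021). Spectral filters (Diakonikolas et al., 2016; Allouah et al., 2025) give bounds of this kind efficiently. Because $C$ multiplies the trace, the gap between these bounds and the error of the benign average grows with the dimension.

Sharper results exist in neighbouring settings. Lee & Valiant (2022) obtain the constant $1+o(1)$ on the trace without contamination. Gupta et al. (2024) study the constant in the contamination term. Blanchard et al. (2024) approach an oracle convex combination of high-dimensional means, given a trusted sample from the target distribution. Canonne et al. (2023) use the near-orthogonality of obliviously chosen outliers to the clean data for mean testing.

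We ask for more than the benign average, which is not the best that the messages offer. Benign nodes differ in accuracy, and a malicious message can be informative. Our benchmark is the point $\mu^*$ of the affine hull of the messages that is closest to $\mu$. No detector followed by averaging can beat it on any realization. In statistical aggregation (Tsybakov, 2003), such a benchmark is approached with clean validation data. Here the only validation data are the messages themselves.

The contributions are as follows. All concern one epoch with independent benign messages of finite second moment.

**(1)** Under any oblivious attack on at most a fixed fraction of nodes below one half, we estimate $\mu^*$ in polynomial time with mean squared error $O(\sigma^2\log n)$ (Theorem 1). To our knowledge, this is the first robust aggregation guarantee against the best weights in hindsight with leading constant one and a dimension-free remainder.

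**(2)** Under an oblivious malicious majority, an exponential-time rule returns a short list containing such an estimate (Theorem 2).

**(3)** Under the assumptions of (1), an exponential-time rule competes with all weights in $[0,2/n]$ with remainder $O(\sigma^2)$ (Theorem 3).

**(4)** A remainder of order $\sigma^2$ is necessary for large $n$ and a constant malicious fraction. Without obliviousness, no dimension-free version of (1) is possible (Theorem 4).

## 2 Defense Formalization

### 2.1 Notations

There are $n\ge3$ nodes. The $n_1$ benign ones are indexed by $\mathcal I_b$ and the $n_0$ malicious ones by $\mathcal I_m$. Node $i$ sends $M_i\in\mathbb R^p$. We write $Z_i=M_i-\mu$, and $m_b$ for the average of the benign messages. Norms are Euclidean for vectors and spectral for matrices. The map $\Pi_U$ is the orthogonal projection on a subspace $U$, and $C$ denotes absolute constants.

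**Assumption 1.** *The benign messages are independent, and $\mathbb E\langle Z_i,u\rangle^2\le\sigma^2$ for every $i\in\mathcal I_b$ and every unit vector $u$.*

The benign messages may have different laws, heavy tails and dependent coordinates. They need not be unbiased.

**Definition 1** (Oblivious attack). *An attack is oblivious if $\mathcal I_m$ is fixed in advance and $(M_k)_{k\in\mathcal I_m}$ is independent of $(M_i)_{i\in\mathcal I_b}$.*

The attackers may collude and may know $\mu$, the benign distributions and the defense. This models fresh updates sent over private channels, and it includes label flipping. The three attacks analysed by Zhu et al. (2021) use $m_b$. They are oblivious once $m_b$ is replaced by $\mu$ or by the attackers' own estimate. Assumption 1 and obliviousness are in force throughout Section 2.

Let $\mathcal A=\{\sum_iw_iM_i:\sum_iw_i=1\}$, where weights may have either sign, and let $\mu^*$ be the projection of $\mu$ on $\mathcal A$. For every $x\in\mathcal A$,

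$$\|x-\mu\|^2=\min_{\sum_iw_i=1}\Big\|\sum_iw_iM_i-\mu\Big\|^2+\|x-\mu^*\|^2. \tag{1}$$

Competing with the best weights is therefore the same as estimating $\mu^*$.

**Definition 2** (Altitude). *Let $y_i$ be the projection of $M_i$ on the affine hull of the other messages. The altitude of node $i$ is the segment $L_i=[y_i,M_i]$. Its length is $h_i$ and its direction is $\nu_i=(M_i-y_i)/h_i$, with $\nu_i=0$ if $h_i=0$.*

Let $P_ix$ be the point of $L_i$ nearest to $x$. For all $x,x'$,

$$P_ix-P_ix'=s\nu_i\quad\text{with}\quad|s|\le\min\{h_i,\ |\langle x-x',\nu_i\rangle|\}. \tag{2}$$

### 2.2 Behaviour of benign nodes

Independent high-dimensional vectors tend to be nearly orthogonal (Hall et al., 2005). If $Z_i$ were exactly orthogonal to all the other $Z_k$, then $\mu^*$ would lie on $L_i$. This is the classical construction of an orthocentric simplex, whose altitudes all meet. Lemma 1 bounds the residuals $r_i=P_i\mu^*-\mu^*$ in general.

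**Lemma 1.** *For $i\in\mathcal I_b$ we have $\mathbb E\|r_i\|^2\le n\sigma^2$. Moreover,*

$$\rho:=\frac1n\sup_{\|u\|\le1}\sum_{i\in\mathcal I_b}|\langle r_i,u\rangle|\qquad\text{satisfies}\qquad\mathbb E\rho^2\le C\sigma^2\log n .$$

A single altitude may miss $\mu^*$ by $\sigma\sqrt n$, but the misses cannot line up. This second statement is the main difficulty, since every $r_i$ depends on every message. The proof is in Appendix B.

To locate a point, the altitudes must also point in different directions.

**Lemma 2.** *For distinct $i,k\in\mathcal I_b$ there is a random variable $\beta_{ik}\ge0$ with $\mathbb E\beta_{ik}^2\le4\sigma^2$ and $h_i\langle\nu_i,\nu_k\rangle\le\beta_{ik}$.*

We put $\tau=n^{-2}\sum_{i\ne k\in\mathcal I_b}\beta_{ik}$, so that $\mathbb E\tau^2\le4\sigma^2$.

### 2.3 Behaviour of malicious nodes

Malicious nodes affect $\mathcal A$, $\mu^*$ and every altitude, and their own altitudes need not pass near $\mu^*$. However, they cannot create a distant second point that fits three benign altitudes.

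**Lemma 3.** *Let $x\in\mathcal A\setminus\{\mu^*\}$ and $u=(x-\mu^*)/\|x-\mu^*\|$. For every $I\subseteq\mathcal I_b$ with $|I|\ge3$,*

$$\|x-\mu^*\|\le\frac{12}{|I|}\sum_{i\in I}\Big(|\langle x-P_ix,u\rangle|+|\langle r_i,u\rangle|\Big)+\frac{18}{|I|^2}\sum_{i\ne k\in I}\beta_{ik}.$$

This holds on every realization, so $x$ and $I$ may depend on the messages. The number three recalls the method of Grubbs (1948) for calibrating three independent instruments without ground truth. Lemmas 2 and 3 are proved in Appendix C.

### 2.4 ALTA

The server is given a bound $f\ge n_0$ with $n-2f\ge3$. Put $\gamma=1-2f/n$.

We use the filter CAF of Allouah et al. (2025, Section 4.2). Given $z_1,\dots,z_n$ and $f'<n/2$, it returns in polynomial time a weighted average $\hat z$ of its inputs. For every set $S$ of $n-f'$ indices, with mean $\bar z_S$,

$$\|\hat z-\bar z_S\|^2\le\frac{6f'(n-f')}{(n-2f')^2}\,\Big\|\frac1{|S|}\sum_{i\in S}(z_i-\bar z_S)(z_i-\bar z_S)^\top\Big\|. \tag{3}$$

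---

**Algorithm 1** Altitude aggregation (ALTA)

**Input:** The messages and the bound $f$.

1. Compute the altitudes $L_1,\dots,L_n$.
2. For each triple of nodes, find a point of $\mathcal A$ minimizing the sum of squared distances to their three altitudes.
3. Score each such point by the sum of its $n-f$ smallest distances to $L_1,\dots,L_n$. Let $x$ be a point of least score.
4. If $n\ge112\gamma^{-3/2}$, repeat $\lceil\log_2n\rceil$ times: $x\leftarrow\mathrm{CAF}(P_1x,\dots,P_nx)$, with $f'=f+\lfloor\gamma n/4\rfloor$.

**Output:** $\hat\mu=x$.

---

**Remark.** *All steps take place in $\mathcal A$, whose dimension is below $n$. The cost is $O(n^2p)+\mathrm{poly}(n)$ operations in exact arithmetic, counting eigendecompositions as polynomial.*

**Theorem 1.** *Under Assumption 1 and any oblivious attack with $n_0\le f\le(n-3)/2$, the output of ALTA lies in $\mathcal A$ and*

$$\mathbb E\|\hat\mu-\mu^*\|^2\le C\big(\gamma^{-3}\log n+\gamma^{-9}\big)\sigma^2 .$$

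The proof is in Appendix D. Below, $C_\gamma$ depends only on $\gamma$. Equation 1 gives the first consequence.

**Corollary 1** (Optimality on every instance). *Under the assumptions of Theorem 1, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C_\gamma\sigma^2\log n$ such that, simultaneously for all rules $F$ with output in $\mathcal A$,*

$$\|\hat\mu-\mu\|^2\le\|F-\mu\|^2+\xi .$$

Here $F$ may be tuned to the actual distributions and attack, and may even know $\mathcal I_b$ and $\mu$. The class includes MANDERA, Krum, the geometric median and CAF. It includes every deterministic rule that commutes with Euclidean isometries, because reflection in $\mathcal A$ fixes all the messages and hence the output.

Taking weights proportional to the benign sample sizes gives the second consequence.

**Corollary 2** (Pooled data). *In the setting of Theorem 1, let benign node $i$ average $N_i\ge N^*$ independent sample gradients with mean $\mu$ and covariance $\Sigma$. Without knowing any $N_i$, ALTA achieves*

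$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\operatorname{tr}\Sigma}{\sum_{i\in\mathcal I_b}N_i}+C_\gamma\frac{\|\Sigma\|\log n}{N^*}.$$

The first term is exactly the error of the gradient computed on all the benign data together. For fixed $\gamma$ and comparable $N_i$, the second term is negligible once $\operatorname{tr}\Sigma/\|\Sigma\|\gg n\log n$.

### 2.5 A malicious majority

Zhu et al. (2021) mention malicious groups larger than one half as future work. Such a group can imitate a second benign population, so we allow a list of answers, following Charikar et al. (2017).

**Theorem 2.** *Suppose Assumption 1 holds, the attack is oblivious, and the server knows an integer $m$ with $2\sqrt n<m\le n_1$. Put $\alpha=m/n$. A rule that searches over subsets of nodes returns a list $\mathcal L\subset\mathcal A$ of at most $2/\alpha$ points with*

$$\mathbb E\min_{x\in\mathcal L}\|x-\mu^*\|^2\le C\big(\alpha^{-4}\log n+\alpha^{-8}\big)\sigma^2 .$$

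The proof is in Appendix E. A party holding one further independent benign message can project it on the affine hull of $\mathcal L$. This gives a single estimate and adds at most $2\sigma^2/\alpha$ to the bound.

### 2.6 Bounded weights

Let $\mathcal W=\{w\in[0,2/n]^n:\sum_iw_i=1\}$. This set contains the uniform weights on any majority of the nodes, in particular on $\mathcal I_b$.

**Theorem 3.** *Under the assumptions of Theorem 1, a rule that searches over subsets of nodes returns $\tilde\mu$ with*

$$\|\tilde\mu-\mu\|^2\le\min_{w\in\mathcal W}\Big\|\sum_iw_iM_i-\mu\Big\|^2+\xi,\qquad\xi\ge0,\quad\mathbb E\xi\le C\gamma^{-2}\sigma^2 .$$

The proof is in Appendix F.

## 3 Limits of Any Defense

**Theorem 4.** *Consider any aggregation rule, possibly randomized and possibly knowing $\sigma$.*

*(a) Let $1\le f<n/2$. Suppose $\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\|m_b-\mu\|^2+r$ whenever Assumption 1 holds and $f$ nodes attack obliviously. Then $r\ge(f-16)\sigma^2/(12n)$.*

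*(b) Let the benign messages be independent $\mathcal N(\mu,\sigma^2I_p)$. Suppose $\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\|\mu^*-\mu\|^2+r$ for every $\mu$ and every attack by one node that may read the benign messages. Then $r\ge p\sigma^2/(8(n-1))$.*

The proof is in Appendix G. For fixed $f/n\in(0,1/2)$ and large $n$, part (a) shows that Theorem 3 is optimal up to a constant and Theorem 1 up to a factor $\log n$. Part (b) shows that obliviousness cannot be dropped from Theorem 1.

## 4 Discussion and Conclusion

Our guarantees concern one epoch. They apply conditionally at every epoch if the benign nodes use fresh samples. The aggregate may be biased, so they do not by themselves imply exact convergence of training. ALTA needs the individual messages, and we have studied neither its numerical stability nor its empirical performance. We do not know whether the logarithm in Theorem 1 is necessary, and the powers of $\gamma$ and $\alpha$ are not optimized.

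MANDERA suggested that high dimension lets a server behave as if it knew the benign nodes. Against oblivious attacks, the server can weight the nodes almost as well as if it knew the true gradient, and second moments suffice for this.

## A Two Elementary Facts

In Appendices A–F we condition on the malicious messages. By obliviousness, this leaves the law of the benign messages unchanged. Ties are broken by a fixed measurable rule. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $v^\circ=v/\|v\|$, with $0^\circ=0$.

For $J\subseteq[n]$ let $V_J=\operatorname{span}\{M_k-M_l:k,l\notin J\}$. We abbreviate $V=V_\emptyset$, $V_i=V_{\{i\}}$ and $V_{ik}=V_{\{i,k\}}$. Then $V$ is the orthogonal sum of $V_i$ and $\operatorname{span}\nu_i$.

**Fact 1.** *Let $J\subseteq\mathcal I_b$, and let $U$ be a subspace of dimension at most $d$ determined by the messages outside $J$. Then*

$$T(J,U):=\sup_{v\in U,\ \|v\|\le1}\sum_{i\in J}|\langle Z_i,v\rangle|\quad\text{satisfies}\quad\|T(J,U)\|_{L^2}\le\sigma|J|+4\sigma\sqrt{|J|d}.$$

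*Proof.* Condition on $U$. Each summand has mean at most $\sigma$. Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2 in $L^2$. So the supremum of the centred sum has $L^2$ norm at most $4\|\sum_{i\in J}\epsilon_i\Pi_UZ_i\|_{L^2}\le4\sigma\sqrt{|J|d}$, where the $\epsilon_i$ are independent random signs. □

**Fact 2.** *For vectors $z\ne e$, put $\nu=(z-e)^\circ$ and $b=|\langle z,e^\circ\rangle|$. Then $\langle e,\nu\rangle\le b$ and $\langle z,\nu\rangle\ge-b$.*

*Proof.* If $\langle e,\nu\rangle>0$, then $\|e\|^2<\langle e,z\rangle\le b\|e\|$, so $\langle e,\nu\rangle\le\|e\|\le b$. For the second claim write $z=z_\parallel+z_\perp$, with $z_\parallel$ the projection on $\operatorname{span}e$. Then $\|z_\parallel\|=b$ and $\langle z_\perp,z-e\rangle=\|z_\perp\|^2\ge0$. □

## B Proof of Lemma 1

*Step 1: one residual.* Fix $i\in\mathcal I_b$. The vector $r_i$ lies in $V$, and both $P_i\mu^*-M_i$ and $\mu-\mu^*$ are orthogonal to $V_i$. Hence

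$$r_i=\Pi_{V_i}Z_i+s_i\nu_i, \tag{4}$$

where $|s_i|$ is the distance from $t=\langle\mu-y_i,\nu_i\rangle$ to $[0,h_i]$.

Let $\mu+e$ be the projection of $\mu$ on the affine hull of the other messages. Put $z=Z_i-\Pi_{V_i}Z_i$ and $b_i=|\langle Z_i,e^\circ\rangle|=|\langle z,e^\circ\rangle|$. If $h_i>0$, then

$$h_i\nu_i=z-e,\qquad t=-\langle e,\nu_i\rangle,\qquad h_i-t=\langle z,\nu_i\rangle .$$

Fact 2 gives $-b_i\le t\le h_i+b_i$, so $|s_i|\le b_i$. If $h_i=0$, then $s_i=0$.

Neither $e$ nor $V_i$ depends on $M_i$, and $\dim V_i\le n-2$. Therefore $\mathbb Eb_i^2\le\sigma^2$ and $\mathbb E\|r_i\|^2\le(n-1)\sigma^2$.

*Step 2: all residuals together.* We use a dyadic decomposition, as in the proof of the Rademacher–Menshov inequality. Build a binary tree of sets with root $\mathcal I_b$, splitting each non-singleton into two parts whose sizes differ by at most one. There are at most $\lceil\log_2n\rceil$ levels below the root.

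For a non-root set $J$ with parent $J^+$, let $U_J$ be the orthogonal complement of $V_{J^+}$ in $V_J$. It is determined by the messages outside $J$, and $\dim U_J\le|J^+\setminus J|\le2|J|$. By Fact 1, $T_J=T(J,U_J)$ satisfies $\mathbb ET_J^2\le49\sigma^2|J|^2$. Also $T_0=T(\mathcal I_b,V_{\mathcal I_b})$ satisfies $\|T_0\|_{L^2}\le5n\sigma$.

Below, $J$ ranges over the non-root sets. Following the path from the root to $\{i\}$ gives the orthogonal decomposition

$$V_i=V_{\mathcal I_b}\oplus\bigoplus_{J\ni i}U_J .$$

For $\|u\|\le1$ it follows that

$$\sum_J|J|\,\|\Pi_{U_J}u\|^2=\sum_{i\in\mathcal I_b}\sum_{J\ni i}\|\Pi_{U_J}u\|^2\le n .$$

By the same decomposition and Cauchy–Schwarz,

$$\sum_{i\in\mathcal I_b}|\langle Z_i,\Pi_{V_i}u\rangle|\le T_0+\sum_JT_J\|\Pi_{U_J}u\|\le T_0+\Big(n\sum_J\frac{T_J^2}{|J|}\Big)^{1/2}.$$

The right side does not depend on $u$, and $\mathbb E\sum_JT_J^2/|J|\le49\sigma^2n\lceil\log_2n\rceil$. Together with Equation 4, this gives

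$$\|\rho\|_{L^2}\le6\sigma+7\sigma\sqrt{\lceil\log_2n\rceil}.\qquad\square$$

## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\mu+e$ be the projection of $\mu$ on the affine hull of the messages other than $M_i$ and $M_k$. Let $Q$ be the projection on $V_{ik}^\perp$, and put

$$a=QZ_i-e,\qquad c=QZ_k-e,\qquad\beta_{ik}=|\langle Z_i,c^\circ\rangle|+|\langle Z_k,e^\circ\rangle| .$$

The vector $c$ does not depend on $M_i$, and $e$ does not depend on $M_k$. So $\|\beta_{ik}\|_{L^2}\le2\sigma$.

We may assume $h_i,h_k>0$. The vector $h_i\nu_i$ is the component of $a$ orthogonal to $c$, and $h_k\nu_k$ is the component of $c$ orthogonal to $a$. Hence $\|a\|\ge h_i$ and $\langle\nu_i,\nu_k\rangle=-\langle a^\circ,c^\circ\rangle$. Fact 2 with $z=QZ_k$ gives

$$\langle a,c^\circ\rangle=\langle Z_i,c^\circ\rangle-\langle e,c^\circ\rangle\ge-\beta_{ik}.$$

Thus $\langle\nu_i,\nu_k\rangle\le\beta_{ik}/\|a\|\le\beta_{ik}/h_i$. □

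*Proof of Lemma 3.* Put $d=\|x-\mu^*\|$ and $g_i=|\langle x-P_ix,u\rangle|+|\langle r_i,u\rangle|$. Since $x-\mu^*=(x-P_ix)+(P_ix-P_i\mu^*)+r_i$, Equation 2 gives

$$d\le g_i+\min\{h_i,\ d\langle\nu_i,u\rangle^2\}.$$

Take three nodes of $I$. If one has $\langle\nu_i,u\rangle^2\le3/4$, then $d\le4g_i$. Otherwise two of the directions, say $\nu_i$ and $\nu_k$, lie within $30^\circ$ of the same one of $\pm u$. Then $\langle\nu_i,\nu_k\rangle\ge1/2$, so $h_i\le2\beta_{ik}$ and $d\le g_i+2\beta_{ik}$.

In both cases $d\le4\sum_ig_i+2\sum_{i\ne k}\beta_{ik}$, with sums over the triple. Average over all triples in $I$ and use $|I|-1\ge2|I|/3$. □

## D Proof of Theorem 1

Put $K=14\gamma^{-3/2}$. Step 4 of the algorithm runs exactly when $n\ge8K$.

*Step 1: the starting point.* Fix a benign triple $B$, and let $x_B$ be its point from step 2 of the algorithm. By minimality, $\sum_{i\in B}\|x_B-P_ix_B\|^2\le\sum_{i\in B}\|r_i\|^2$. Lemmas 1–3 with $I=B$ give $\|x_B-\mu^*\|_{L^2}\le C\sigma\sqrt n$.

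Let $x_0$ be the point selected in step 3. Since $n_1\ge n-f$,

$$\operatorname{score}(x_0)\le\operatorname{score}(x_B)\le n\|x_B-\mu^*\|+\sum_{i\in\mathcal I_b}\|r_i\| .$$

At least $\gamma n\ge3$ of the $n-f$ altitudes nearest to $x_0$ are benign. Applying Lemma 3 to these nodes gives

$$\|x_0-\mu^*\|\le\frac{12}{\gamma n}\Big(\operatorname{score}(x_0)+\sum_{i\in\mathcal I_b}\|r_i\|\Big)+\frac{18\tau}{\gamma^2}.$$

Therefore

$$\|x_0-\mu^*\|_{L^2}\le C\sigma\big(\gamma^{-1}\sqrt n+\gamma^{-2}\big). \tag{5}$$

If $n<8K$, this proves the theorem. Assume from now on that $n\ge8K$.

*Step 2: the filter.* We claim that, for any inputs $z_1,\dots,z_n$,

$$\sup_{\|u\|\le1}\sum_{i\in\mathcal I_b}|\langle z_i-\mu^*,u\rangle|\le nR\quad\Longrightarrow\quad\|\mathrm{CAF}(z_1,\dots,z_n)-\mu^*\|\le KR. \tag{6}$$

Let $G$ be the Gram matrix of $(z_i-\mu^*)_{i\in\mathcal I_b}$. The hypothesis says that $s^\top Gs\le n^2R^2$ for all sign vectors $s$. For positive semidefinite $G$, Nesterov (1998) shows that

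$$\max\{\langle G,X\rangle:X\succeq0,\ X_{ii}=1\}\le\frac\pi2\max_ss^\top Gs .$$

By semidefinite duality there are $t_i\ge0$ with $G\preceq\operatorname{diag}(t)$ and $\sum_it_i\le2n^2R^2$.

Let $S$ consist of the $n-f'$ benign indices with the smallest $t_i$. At least $\lfloor\gamma n/4\rfloor$ benign indices are left out, so $\max_{i\in S}t_i\le8nR^2/\gamma$. As $|S|\ge n/2$, the second-moment matrix of $(z_i)_{i\in S}$ about $\mu^*$ has norm at most $16R^2/\gamma$. This bounds both $\|\bar z_S-\mu^*\|^2$ and the norm of the covariance in Equation 3.

The coefficient in Equation 3 is at most $6/\gamma^2$, because $n-2f'\ge\gamma n/2$. The total error is at most $4R\gamma^{-1/2}(1+\sqrt6/\gamma)\le KR$, which proves Equation 6.

*Step 3: long altitudes are spread out.* Let $\Lambda=\{i\in\mathcal I_b:h_i>32K^2\tau\}$. Lemma 2 gives

$$\sum_{i\ne k\in\Lambda}\max\{\langle\nu_i,\nu_k\rangle,0\}\le\frac{n^2}{32K^2},$$

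where the sum is zero if $\tau=0$. For a unit vector $v$ put $c_i=\langle\nu_i,v\rangle\in[-1,1]$ and $s=\sum_{i\in\Lambda}c_i^2$. With all sums restricted to $\Lambda$,

$$s^2\le\Big\|\sum c_i\nu_i\Big\|^2\le2\Big\|\sum_{c_i>0}c_i\nu_i\Big\|^2+2\Big\|\sum_{c_i<0}c_i\nu_i\Big\|^2\le2s+\frac{n^2}{16K^2}.$$

Hence

$$\sum_{i\in\Lambda}\langle\nu_i,v\rangle^2\le2+\frac n{4K}\le\frac n{2K}. \tag{7}$$

*Step 4: contraction.* Let $x$ be the current point and $d=\|x-\mu^*\|$. By Equation 2, for $\|u\|\le1$,

$$|\langle P_ix-\mu^*,u\rangle|\le|\langle r_i,u\rangle|+\min\{h_i,\ |\langle x-\mu^*,\nu_i\rangle|\,|\langle\nu_i,u\rangle|\}.$$

Sum over $\mathcal I_b$. Outside $\Lambda$ use the first term of the minimum. On $\Lambda$ use the second, with Cauchy–Schwarz and Equation 7. The hypothesis of Equation 6 then holds for $z_i=P_ix$ with $R=\rho+32K^2\tau+d/(2K)$.

The next point is therefore within $K\rho+32K^3\tau+d/2$ of $\mu^*$, and it lies in $\mathcal A$. After $\lceil\log_2n\rceil$ iterations,

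$$\|\hat\mu-\mu^*\|\le2K\rho+64K^3\tau+\|x_0-\mu^*\|/n .$$

Taking $L^2$ norms and using Lemma 1, Lemma 2 and Equation 5 completes the proof. □

## E Proof of Theorem 2

We use a packing argument in the style of Steinhardt et al. (2018). For each set $S$ of $m$ nodes let

$$R(S)=\min_{x\in\mathcal A}\ \sup_{\|u\|\le1}\sum_{i\in S}|\langle x-P_ix,u\rangle| .$$

The objective is continuous and coercive, so it has a minimizer $x_S$. Put $k=m^2/(2n)>2$. Go through the sets in increasing order of $R(S)$, and keep a set if it shares fewer than $k$ nodes with each set already kept. Output the points $x_S$ of the kept sets.

If $\ell=\lfloor2/\alpha\rfloor+1$ sets were kept, their union would have size at least $\ell m-\binom\ell2k\ge\ell m/2>n$. So the list has at most $2/\alpha$ points.

Take $S_0\subseteq\mathcal I_b$ of size $m$. Choosing $x=\mu^*$ shows that $R(S_0)\le n\rho$. Some kept set $S$, possibly $S_0$ itself, has $R(S)\le R(S_0)$ and $|S\cap S_0|\ge k>2$. Lemma 3 with $I=S\cap S_0$ gives

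$$\|x_S-\mu^*\|\le\frac{24n\rho}k+\frac{18n^2\tau}{k^2}=\frac{48\rho}{\alpha^2}+\frac{72\tau}{\alpha^4}.$$

Lemmas 1 and 2 finish the proof. □

## F Proof of Theorem 3

For $a\in\mathbb R^n$ and $i\in\mathcal I_b$ define

$$x(a)=\sum_{k=1}^na_kZ_k,\qquad D(a)^2=\sum_{k\in\mathcal I_b}a_k^2\|Z_k\|^2,\qquad\zeta_i(a)=\langle Z_i,\,x(a)-a_iZ_i\rangle .$$

*Step 1: decoupling.* Let $J$ be a uniformly random subset of $\mathcal I_b$, and put

$$x_J=\sum_{k\in\mathcal I_m}a_kZ_k+2\sum_{k\in\mathcal I_b\setminus J}a_kZ_k .$$

Then $\zeta_i(a)=2\,\mathbb E_J[\mathbf 1\{i\in J\}\langle Z_i,x_J\rangle]$ and $\mathbb E_J\|x_J\|^2=\|x(a)\|^2+D(a)^2$. Define

$$\eta=\frac2n\Big(\mathbb E_J\,T\big(J,\operatorname{span}\{Z_k:k\notin J\}\big)^2\Big)^{1/2}.$$

Fact 1 gives $\mathbb E\eta^2\le100\sigma^2$. By Cauchy–Schwarz, for all $a$ simultaneously,

$$\frac1n\sum_{i\in\mathcal I_b}|\zeta_i(a)|\le\eta\big(\|x(a)\|+D(a)\big). \tag{8}$$

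*Step 2: benign terms do not cancel.* Let $\|a\|_\infty\le2/n$, and write $x=x(a)$ and $D=D(a)$. For $Q\subseteq\mathcal I_b$, let $a_Q$ equal $a$ on $Q$ and zero elsewhere, and put $z_Q=x(a_Q)$. By Equation 8,

$$\|z_Q\|^2=D(a_Q)^2+\sum_{i\in Q}a_i\zeta_i(a_Q)\le D^2+2\eta(\|z_Q\|+D),$$

so $\|z_Q\|\le D+2\eta$. Next,

$$D^2=\langle z_{\mathcal I_b},x\rangle-\sum_{i\in\mathcal I_b}a_i\zeta_i(a)\le(D+2\eta)\|x\|+2\eta(\|x\|+D),$$

which forces $D\le\|x\|+6\eta$. With $\lambda=\gamma/400$ we conclude that

$$\|z_Q\|\le\|x\|+8\eta,\qquad\frac1n\sum_{i\in\mathcal I_b}|\zeta_i(a)|\le2\eta\|x\|+6\eta^2\le\lambda\|x\|^2+\frac{7\eta^2}\lambda. \tag{9}$$

*Step 3: the rule.* Let $\mathcal D=\{a:\sum_ka_k=0,\ \|a\|_\infty\le2/n\}$. For $a\in\mathcal D$, the vector $x(a)=\sum_ka_kM_k$ is known to the server. For $y\in\mathcal A$ and $|S|=n-f$ put

$$\Delta(y,S)=\sup_{a\in\mathcal D}\Big[\frac1n\sum_{i\in S:\ a_i=0}|\langle M_i-y,x(a)\rangle|-\lambda\|x(a)\|^2\Big].$$

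This function of $y$ is finite and convex. It is coercive on $\mathcal A$, as one sees by taking $a$ supported on two nodes and using $|S|\ge3$. The rule chooses a minimizing pair $(y,S)$ and outputs the projection $\tilde\mu=\sum_i\tilde w_iM_i$ of $y$ on $\{\sum_iw_iM_i:w\in\mathcal W\}$.

If $i$ is benign, $a\in\mathcal D$ and $a_i=0$, then $\langle M_i-\mu^*,x(a)\rangle=\zeta_i(a)$. Comparing with $\mu^*$ and a benign set, Equation 9 gives

$$\Delta(y,S)\le7\eta^2/\lambda. \tag{10}$$

*Step 4: splitting a direction.* Fix $w\in\mathcal W$, and put $a=\tilde w-w\in\mathcal D$ and $x=x(a)$. The set $S\cap\mathcal I_b$ has at least $\gamma n\ge3$ elements. It therefore contains disjoint sets $Q_1,Q_2$, each of size at least $\gamma n/6$, such that $a$ is nonnegative on both or nonpositive on both.

Let $s_j=\sum_{i\in Q_j}a_i$ and $t_j=s_j/(s_1+s_2)\in[0,1]$, with $t_j=1/2$ if both sums vanish. Let $b^j$ equal $a$ on $Q_j$, zero on $Q_{3-j}$, and $t_ja$ elsewhere. Then $b^1,b^2\in\mathcal D$ and $b^1+b^2=a$. Moreover,

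$$x(b^j)=t_jx+(1-t_j)z_{Q_j}-t_jz_{Q_{3-j}},$$

so $\|x(b^j)\|\le2\|x\|+8\eta$ by Equation 9.

For every $i\in Q_{3-j}$ we have $\langle y-\mu,x(b^j)\rangle=\zeta_i(b^j)-\langle M_i-y,x(b^j)\rangle$. Summing over these $i$ and using Equations 9 and 10 gives

$$\frac\gamma6|\langle y-\mu,x(b^j)\rangle|\le2\lambda\|x(b^j)\|^2+\frac{14\eta^2}\lambda\le16\lambda\|x\|^2+\frac{C\eta^2}\lambda .$$

Adding the cases $j=1,2$ yields $|\langle y-\mu,x\rangle|\le\frac12\|x\|^2+C\eta^2/\gamma^2$.

Since $\tilde\mu$ is a projection on a convex set, $\langle\tilde\mu-y,x\rangle\le0$. Therefore

$$\|\tilde\mu-\mu\|^2-\Big\|\sum_iw_iM_i-\mu\Big\|^2=2\langle\tilde\mu-\mu,x\rangle-\|x\|^2\le2\langle y-\mu,x\rangle-\|x\|^2\le\frac{C\eta^2}{\gamma^2}.$$

The right side does not depend on $w$, and we take it as $\xi$. □

## G Proof of Theorem 4

*(a)* Fix a vector $v$ with $\|v\|^2=2n\sigma^2/f$. Let all $n$ nodes independently send $v$ with probability $f/(2n)$, and $0$ otherwise. This attack is oblivious, and Assumption 1 holds with $\mu=fv/(2n)$. We have $\|\mu\|^2=f\sigma^2/(2n)$ and $\mathbb E\|m_b-\mu\|^2\le2\sigma^2/n$.

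By Markov's inequality, with probability at least $1/2$ at most $f$ messages are nonzero. Each such configuration is also an instance in which the true gradient and all benign messages are $0$. On it, the rule must satisfy $\mathbb E\|\hat\mu\|^2\le r$. Since $\|\hat\mu-\mu\|^2\ge\frac12\|\mu\|^2-\|\hat\mu\|^2$,

$$\frac{2\sigma^2}n+r\ge\mathbb E\|\hat\mu-\mu\|^2\ge\frac12\Big(\frac{f\sigma^2}{4n}-r\Big).$$

Rearranging gives the claim.

*(b)* Draw $\mu$ from $\mathcal N(0,t^2I_p)$, let node $n$ be malicious, and put $q=p\sigma^2/(n-1)$. In the first attack, $M_n=\mu$. In the second, $M_n$ is a fresh draw from the posterior of $\mu$ given the benign messages. The messages have the same joint law under both attacks.

Under the first attack $\mu^*=\mu=M_n$, so $\mathbb E\|\hat\mu-M_n\|^2\le r$. The same bound therefore holds under the second attack. There we also have $\mathbb E\|\hat\mu-\mu\|^2\le q+r$, because $m_b\in\mathcal A$.

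Under the second attack, $\mathbb E\|M_n-\mu\|^2$ is twice the trace of the posterior covariance, which tends to $2q$ as $t\to\infty$. The triangle inequality gives $\sqrt{2q}\le\sqrt r+\sqrt{q+r}$, and hence $r\ge q/8$. □
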